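\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\mc}{\mathrm{maxcut}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Decoding with Cardinality Constrained Least Squares:\\ Running Time versus Coherence for Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
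\maketitle

\begin{abstract}
Cardinality constrained least squares, or best subset selection, estimates an $s$-sparse signal in $\R^n$ from $m\le n/2$ binary or noisy linear Gaussian measurements. We ask how long it takes to compute this decoder on data drawn from the model, with no condition on the smallest nonzero entry of the signal. Suppose that the covariance of the measurement vectors has unit diagonal, bounded condition number and off-diagonal entries of size at most $\mu$. We give an algorithm that, for every signal, returns the exact minimizer with probability $1-o(1)$ in time
\[
\poly(n)\exp\big(\min\{s,\ s^2\mu^2+s^2/m\}\log^{\mathcal O(1)}n\big).
\]
Now let $m=s^\gamma$ and $n=s^\beta$ with $\beta>\gamma>1$. If $\mu=s^{-\alpha}\ge m^{-1/2}$ with $0\le\alpha<1$, then under the randomized Exponential Time Hypothesis this exponent is optimal over the covariance class, up to a factor $s^{o(1)}$. The lower bound applies to algorithms that give no certificate, fail half of the time, and are told the covariance and the signal. For the identity covariance and $\gamma<2$, we show that the exponent $s^2/m$ is optimal in the same sense among solvers that never return a wrong answer on incoherent restricted isometries. This second lower bound assumes that detecting a planted sparse vector takes nearly exponential time.
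\end{abstract}

\section{Introduction}
Compressive sensing recovers a sparse vector from far fewer linear measurements than its dimension. In 1-bit compressive sensing (1-bit CS) only the sign of each measurement is kept \cite{BB}. When the measurement vectors are Gaussian, quantization acts like additional noise, and least squares methods still find the direction of the signal \cite{PV}. Ding, Huang, Jiao, Lu and Yang \cite{DHJLY} studied the most direct method of this kind, least squares under a cardinality constraint, and bounded its error by $\mathcal O(\sqrt{s\log n/m})$. They observe that for nonconvex decoders it is hard to tell whether an algorithm solves the problem it was designed for. They avoid this difficulty by comparing the iterates of their generalized Newton algorithm with the signal. Here we take up the question itself and ask how much time is needed to compute the decoder.

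\subsection{Notation and measurement models}
The rows of $\Psi\in\R^{m\times n}$ are i.i.d.\ $\cN(0,\Sigma)$, and $s<m\le n/2$. The signal satisfies $\|x^*\|_0\le s$ and $\|x^*\|_\Sigma^2:=x^{*t}\Sigma x^*=1$. We treat the 1-bit model of \cite{DHJLY} and the linear model:
\begin{align}
y&=\eta\odot\mathrm{sign}(\Psi x^*+\sigma\epsilon), &&\sigma\ge0,\label{bit}\\
y&=\Psi x^*+\sigma\epsilon, &&\sigma>0.\label{lin}
\end{align}
Here $\epsilon\sim\cN(0,I_m)$, the signs $\eta_i$ are i.i.d.\ with $\mathbb P[\eta_i=1]=p\ne1/2$, and $\Psi,\epsilon,\eta$ are independent. The results hold for both models. We assume $\Sigma\in\mathcal C(\mu)$, the class of matrices with unit diagonal, eigenvalues in $[1/\chi,\chi]$ and off-diagonal entries in $[-\mu,\mu]$. The numbers $\sigma$, $p$ and $\chi>1$ are fixed rationals. The decoder is
\begin{equation}\label{dec}
x^\sharp\in\arg\min F(x):=\|y-\Psi x\|^2/m\quad\text{s.t.}\quad\|x\|_0\le s .
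\end{equation}

We write $\Psi_j$ for the $j$th column, $\Psi_A$ and $x_A$ for restrictions to $A\subset[n]$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The map $\mathcal H_s$ keeps the $s$ entries of largest modulus and sets the rest to zero. For $A\subset[n]$, let $x(A)$ be the least squares fit on $A$, and put $F(A)=F(x(A))$ and $d(A)=\Psi^t(y-\Psi x(A))/m$. A \emph{support} is a set of exactly $s$ indices. Supports $A,A'$ are $|A\setminus A'|$ \emph{swaps} apart. The optimal support $S^\sharp$ is almost surely unique and does not change when $y$ is rescaled. Put $d^\sharp=d(S^\sharp)$ and
\[
L=\log n,\quad G=\Psi^t\Psi/m,\quad E=G-I,\quad\bar\mu=\max\{\|E\|_\infty,1/n\},\quad\delta_k=\max_{|A|\le k}\|E_{AA}\|.
\]
The lower bounds are stated in the scaling
\begin{equation}\label{scale}
m=\lceil s^\gamma\rceil,\qquad n=\lceil s^\beta\rceil,\qquad\beta>\gamma>1\text{ fixed},\qquad s\to\infty .
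\end{equation}
Positive constants $c,C$ depend only on the fixed parameters, and $a\asymp b$ means $cb\le a\le Cb$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in $\Sigma$ and $x^*$. In Sections \ref{sec:alg} and \ref{sec:eth}, algorithms are Turing machines that read their input to any finite precision they choose. In Section \ref{sec:iid} we use real arithmetic, with Gaussian sampling and singular value decomposition at polynomial cost.

\subsection{Previous work}
Problem \eqref{dec} is NP-hard for arbitrary $(\Psi,y)$, even approximately \cite{Nat,FKT}. The lower bounds in \cite{ZWJ,GA,LMW} concern the price of poor conditioning. They do not address \eqref{dec} on data drawn from a model whose covariance is close to the identity.

For well-conditioned designs, iterative hard thresholding \cite{BD} and hard thresholding pursuit \cite{Fou} estimate the signal to within the noise level. The latter is the generalized Newton algorithm with unit step. Methods of this type identify the true support in polynomial time when all its coefficients are large enough \cite{HJLL,Zhu}. Without such a condition, $S^\sharp$ is decided by a competition between weak coordinates and noise, which these results do not resolve. Mixed integer programming \cite{BKM} solves \eqref{dec} exactly, but has no polynomial bound on its running time.

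For deterministic dictionaries of coherence $\mu$, greedy methods approximate the optimum when $s\mu$ is small \cite{GMS,Tro}. \c{C}ivril \cite{Civ} proved worst-case hardness results which indicate that this condition cannot be relaxed much. These are the closest predecessors of Theorem \ref{th:eth}. In that theorem, however, the matrix is random, the response comes from an $s$-sparse signal, and the exponent of the running time is determined.

The exponent $s^2/m$ is known from a different task, that of certifying the restricted isometry property (RIP) of a Gaussian matrix. Koiran and Zouzias \cite{KZ} gave an algorithm, and Ding, Kunisky, Wein and Bandeira \cite{DKWB} gave a matching low-degree lower bound. In Theorem \ref{th:iid} the solver is granted the RIP, so that obstacle is absent.

\subsection{Contributions}
(1) We give a branching version of iterative hard thresholding that finds $S^\sharp$ w.h.p.\ for every $s$-sparse signal and every $\Sigma\in\mathcal C(\mu)$ (Theorem \ref{th:alg}). Its only inputs are $\Psi$, $y$ and $s$. We prove a matching lower bound from the randomized Exponential Time Hypothesis (ETH) in Theorem \ref{th:eth}.
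\begin{quote}\itshape
In the scaling \eqref{scale}, let $\mu=s^{-\alpha}$ with $0\le\alpha<1$ and $\alpha\le\gamma/2$. Under randomized ETH, the time needed to compute the decoder on model data, over the class $\mathcal C(\mu)$, is $\exp(\min\{s,s^2\mu^2\}^{1+o(1)})$.
\end{quote}

(2) For $\Sigma=I$ the only correlations are those caused by sampling. We show that they already make the problem hard for solvers that may give up, but may not err when the matrix is an incoherent restricted isometry (Theorem \ref{th:iid}).
\begin{quote}\itshape
In the scaling \eqref{scale} with $\gamma<2$, and under Hypothesis \ref{hyp} on planted sparse vectors, the time needed by such solvers on i.i.d.\ Gaussian measurements is $\exp((s^2/m)^{1+o(1)})$.
\end{quote}

Section \ref{sec:alg} presents the algorithm, Sections \ref{sec:eth} and \ref{sec:iid} the two lower bounds, and Section \ref{sec:con} what remains open. All proofs are in the Appendix.

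\section{Exact decoding by branching hard thresholding}\label{sec:alg}
In this section $y$ is rescaled so that $\|y\|=m$, and $z=\Psi^ty/m$. In these units the noise in each coordinate of $z$ has constant size.

\subsection{Stability of the optimal support}
The KKT system used in \cite{DHJLY} selects the largest entries of $x+d$. At the minimizer this vector is
\[
w^\sharp=x^\sharp+d^\sharp=z-Ex^\sharp .
\]
It equals $x^\sharp$ on $S^\sharp$ and $d^\sharp$ elsewhere. The next lemma says that few active entries are close to the largest inactive one.

\begin{lemma}\label{stab}
Let $m\ge sL^2$ and $\tau=\|d^\sharp\|_\infty$. With high probability:
\begin{enumerate}
\item[(a)] $c\le\tau\le C\sqrt L$ and $\|x^\sharp\|_1\le n$;
\item[(b)] $\#\{i\in S^\sharp:|x^\sharp_i|\le\tau+2\eps\}\le C_1sL^3\eps$ for every $\eps\ge\bar\mu$, where $C_1$ is a constant;
\item[(c)] $F(A)\ge F(S^\sharp)+c/(sL^2)$ for every support $A\ne S^\sharp$.
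\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:stab}. The argument adapts the isolation method of Beier and V\"ocking \cite{BV}.
\end{proof}

\subsection{The algorithm and its running time}
Put $B=sL^4$. By Lemma \ref{stab}, an approximation of $w^\sharp$ to within $\eps$ in $\ell_\infty$ gives an approximation of $x^\sharp$ to within $B\eps$ in $\ell_1$. The unknown remainder affects $w^\sharp$ only through $E$, whose entries are small. Its effect can therefore be imitated by a vector with about $B^2\bar\mu^2L$ nonzero entries, and we try all such vectors. Let
\[
K=0\ \text{ if }B\bar\mu\le1/4,\qquad K=\lceil32B^2\bar\mu^2\log(4n)\rceil\ \text{ otherwise}.
\]
Let $\mathcal U=\{u/K:u\in\mathbb Z^n,\ \|u\|_1\le K\}$, with $\mathcal U=\{0\}$ when $K=0$.

\begin{algorithm}[ht]
\caption{Branching hard thresholding}\label{alg}
\begin{algorithmic}[1]
\STATE Input $\Psi,y,s$. If $m<sL^2$ or $K\ge s$, search all supports and stop.
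\STATE Set $T=\lceil\log_2n\rceil$, $\eps_t=2^{T-t}\bar\mu$ and $\mathcal W_0=\{z\}$.
\FOR{$t=0,\dots,T-1$}
\STATE $\mathcal W_{t+1}=\{z-E(\mathcal H_s(w)+B\eps_tu):\ w\in\mathcal W_t,\ u\in\mathcal U\}$.
\ENDFOR
\STATE For each $w\in\mathcal W_T$, list all supports within $K$ swaps of the $s$ largest entries of $|w|$.
\STATE Output the listed support with the smallest value of $F$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
For every $\Sigma\in\mathcal C(\mu)$ and every $s$-sparse $x^*$, w.h.p.\ Algorithm \ref{alg} outputs a minimizing support for \eqref{dec} in time
\[
\poly(n)\exp\Big(C\min\big\{s,\ s^2\mu^2+s^2/m\big\}\log^{12}n\Big).
\]
The time is $\poly(n)$ if $s(\mu+m^{-1/2})\log^5n\le1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

\begin{remark}
For $K=0$ the loop is ordinary iterative hard thresholding. A single branching step is Maurey's sampling argument \cite{Pis}, used as in the approximation schemes of \cite{AKK,Bar}. One such step would need a very large $K$ to reach the accuracy at which $S^\sharp$ is determined. Lemma \ref{stab} allows us to halve the error repeatedly with the same $K$.
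\end{remark}

\section{A matching lower bound for arbitrary algorithms}\label{sec:eth}
Randomized ETH asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $2^{cN}$. We use the following known consequence of the sparsification lemma \cite{IPZ}, the quasi-linear PCP theorem \cite{Din} and the reductions of \cite{PY}. There are constants $\Delta\in\mathbb N$ and $\eps_0>0$ such that, under randomized ETH, the following problem cannot be solved in time $\exp(\mathcal O(N^{1-\eps}))$ for any $\eps>0$.
\begin{quote}
\textsc{Gap-Cut}: given $\lambda$ and a graph with $N$ vertices and maximum degree at most $\Delta$, distinguish $\mc\ge\lambda$ from $\mc\le\lambda-\eps_0N$.
\end{quote}

\begin{theorem}\label{th:eth}
Assume randomized ETH. For every $\chi>1$ there is $\omega>0$ with the following property. In the scaling \eqref{scale}, let $\mu=s^{-\alpha}$ with $0\le\alpha<1$, and let $\eps>0$. No randomized algorithm running in time $\exp(\min\{s,s^2\mu^2\}^{1-\eps})$ can, for every $\Sigma\in\mathcal C(\mu)$ and every $s$-sparse $x^*$, output with probability at least $1/2$ a support $A$ such that
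\begin{equation}\label{near}
F(A)\le\Big(1+\omega^2\,\frac{s\log(n/s)}m\Big)F(S^\sharp).
\end{equation}
This remains true if the algorithm is given $\Sigma$ and $x^*$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:eth}.
\end{proof}

Theorems \ref{th:alg} and \ref{th:eth} together give our main conclusion.

\begin{corollary}\label{cor}
Assume randomized ETH. In the scaling \eqref{scale}, let $\mu=s^{-\alpha}$ with $0\le\alpha<1$ and $\alpha\le\gamma/2$. The infimum of the numbers $b$ for which $S^\sharp$ can be computed w.h.p.\ in time $\exp(s^b)$, for all $\Sigma\in\mathcal C(\mu)$ and all $s$-sparse signals, equals $\min\{1,2-2\alpha\}$.
\end{corollary}

\begin{remark}
For $\alpha\le1/2$, exhaustive search is essentially optimal, although the condition number may be arbitrarily close to $1$ and $\gamma$ arbitrarily large. For $\alpha=\gamma/2$, each entry of $\Sigma-I$ is at most of the order of its own sampling error. The decoder is then computable in polynomial time if $\gamma>2$, and needs time $\exp(s^{2-\gamma+o(1)})$ if $\gamma<2$.
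\end{remark}

\begin{remark}
The population minimizer is a multiple of $x^*$, so a hard instance cannot be placed in the population problem. The proof uses the noise. Columns unrelated to the signal offer a gain of about $2\log(n/s)$ each, and this fixes a price for a place in the support. We put many signal entries exactly at that price, so that their correlations decide which of them survive.

The theorem concerns the computation of the decoder. It does not prevent other estimators from reaching the same order of statistical error in polynomial time.
\end{remark}

\section{Identity covariance}\label{sec:iid}
When $\Sigma=I$, the matrix $\Psi$ satisfies w.h.p.
\begin{equation}\label{promise}
\|E\|_\infty\le L/\sqrt m,\qquad\delta_{2s}\le L\sqrt{s/m}.
\end{equation}
Call a solver \emph{reliable} if, on every input satisfying \eqref{promise}, it either returns an optimal support or gives up. Nothing is required on other inputs. Any exact method with a time limit is reliable, including one that uses \eqref{promise} without verifying it. Algorithm \ref{alg} can be made reliable.

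\begin{proposition}\label{cert}
Let $\Sigma=I$. There is a test running in time $\poly(n)\exp(Cs^2L^{11}/m)$ that, on every input, accepts only optimal supports, and that accepts $S^\sharp$ w.h.p.
\end{proposition}
\begin{proof}
See Appendix \ref{app:cert}.
\end{proof}

The lower bound starts from the problem $\mathrm{PSV}(N,D,\rho)$ of detecting a noisy sparse vector planted in a random subspace. We observe the $N$ rows of an $N\times D$ matrix. Under the null hypothesis they are i.i.d.\ $\cN(0,I_D)$. Under the alternative, a unit vector $u$ is drawn uniformly, and given $u$ the rows are i.i.d.\ copies of
\[
fu+\cN(0,I_D-uu^t),\qquad f=(\Omega/\sqrt\rho+\zeta)/\sqrt2 .
\]
Here $\zeta\sim\cN(0,1)$, $\mathbb P[\Omega=1]=\mathbb P[\Omega=-1]=\rho/2$, $\Omega=0$ otherwise, and all variables are independent.

\begin{hypothesis}\label{hyp}
Let $D\to\infty$, $N=D^{1+o(1)}$, $\rho=D^{-o(1)}$ and $\eps>0$. No test for $\mathrm{PSV}(N,D,\rho)$ running in time $\exp(D^{1-\eps})$ has both error probabilities tending to $0$.
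\end{hypothesis}

Mao and Wein \cite{MW} prove low-degree lower bounds for Bernoulli--Gaussian vectors when $D\rho\gg\sqrt N$, and expect the same polynomial-time threshold for noisy Bernoulli--Rademacher vectors. Our parameters lie far inside that region. Hypothesis \ref{hyp} is the nearly exponential version of this conjectured hardness. See \cite[Theorem 2.3 and Remark 2.4]{DKWB} for evidence at large degree in a closely related model.

\begin{theorem}\label{th:iid}
In the scaling \eqref{scale} with $\gamma<2$, let $\Sigma=I$ and $x^*=e_1$. Suppose that a reliable solver returns a support within time $\mathcal T$ w.h.p. Then $\mathrm{PSV}(N,D,\rho)$ can be solved with vanishing error in time $\mathcal T+\poly(n)$, for explicit $D=s^{2-\gamma+o(1)}$, $N=D^{1+o(1)}$ and $\rho=D^{-o(1)}$. Under Hypothesis \ref{hyp}, therefore,
\[
\mathcal T\ge\exp\big((s^2/m)^{1-o(1)}\big).
\]
\end{theorem}
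\begin{proof}
See Appendix \ref{app:iid}.
\end{proof}

\begin{remark}
The proof is a quiet planting argument in the sense of \cite{BKW}. We first locate about $s^2/m$ undecided columns, and then plant a better support among them and their competitors. The competitors are grouped in dyadic blocks according to their distance from the selection threshold. Each block contributes the same gain, and the sum over nearly $\log n$ blocks exceeds the largest gain available in an unplanted instance.
\end{remark}

\section{Conclusions}\label{sec:con}
For well-conditioned Gaussian measurements, the cardinality constrained least squares decoder can be computed in time exponential in $s^2(\mu^2+1/m)$, up to logarithms in the exponent, whatever the sparse signal. In the scaling \eqref{scale}, the term $s^2\mu^2$, capped at $s$, is necessary for all algorithms under randomized ETH. The term $s^2/m$ is necessary for reliable solvers under Hypothesis \ref{hyp}. We have not shown that it is necessary for algorithms that may err when $\mu\ll m^{-1/2}$, and in particular when $\Sigma=I$. We have also made no attempt to optimize the logarithmic factors, and Algorithm \ref{alg} is not intended for practical use.

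\appendix
\section{Preliminaries}
For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver}. By a union bound, w.h.p.
\begin{equation}\label{rip}
\|(G-\Sigma)_{AA}\|\le C\sqrt{|A|L/m}\qquad\text{for all }|A|\le m/L .
\end{equation}
In particular $\bar\mu\le\mu+C\sqrt{L/m}$ when $m\ge2L$.

\begin{lemma}\label{alge}
(i) For $x=x(A)$, $d=d(A)$ and any $v$, we have $F(x+v)=F(x)-2\ip dv+v^tGv$.

(ii) For $i\in S^\sharp$ and $j\notin S^\sharp$,
\[
0\le F(S^\sharp\cup\{j\}\setminus\{i\})-F(S^\sharp)\le(1+2\bar\mu)(x_i^\sharp)^2-(d_j^\sharp)^2/(1+2\bar\mu).
\]
In particular $|d^\sharp_j|\le(1+2\bar\mu)|x_i^\sharp|$.

(iii) Let $X$ be a matrix, $r\neq0$ a vector, $z=X^tr/\|r\|$ and $Z=X-rz^t/\|r\|$. Suppose that $Z$ has full column rank, and put $q=z^t(Z^tZ)^{-1}z$. Then $\min_x\|r-Xx\|^2=\|r\|^2/(1+q)$, attained at $x=\|r\|(Z^tZ)^{-1}z/(1+q)$.
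\end{lemma}
\begin{proof}
For (i), expand the square. For (ii), take $v=te_j-x_i^\sharp e_i$, use $d_i^\sharp=0$ and $v^tGv\le(1+2\bar\mu)\|v\|^2$, and minimize over $t$. For (iii), apply the Sherman--Morrison formula to $X^tX=Z^tZ+zz^t$.
\end{proof}

Let $g=\Psi x^*\sim\cN(0,I_m)$ and $c_0=\mathbb E[g_1y_1]$. Then $c_0=1$ in \eqref{lin}, and $c_0=(2p-1)\sqrt{2/(\pi(1+\sigma^2))}$ in \eqref{bit}.

\begin{lemma}\label{transfer}
Consider \eqref{bit} with $p>1/2$ and $m\to\infty$, and define $\sigma'>0$ by $c_0=(1+\sigma'^2)^{-1/2}$. An event determined by $(G,\Psi^ty/\|y\|)$ that holds w.h.p.\ in \eqref{lin} with noise level $\sigma'$ also holds w.h.p.\ in \eqref{bit}.
\end{lemma}
\begin{proof}
In both models $\Psi=g(\Sigma x^*)^t+\Psi'$, where $\Psi'$ is independent of $(g,y)$ and its law is invariant under rotations of $\R^m$. Hence the conditional law of $(G,\Psi^ty/\|y\|)$ given $(g,y)$ is the same function of
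\[
\Theta=\big(\|g\|^2/m,\ \ip gy/(\|g\|\|y\|)\big)
\]
in both models. The law of $\Theta$ does not depend on $\Sigma$ or $x^*$.

By Prokhorov's theorem (see \cite{BC}), the central limit theorem for i.i.d.\ vectors with finite nonsingular covariance holds in total variation if some partial sum has a density. This applies to $(g_i^2,g_iy_i)$ in \eqref{bit} and to $(g_i^2,g_iy_i,y_i^2)$ in \eqref{lin}, since in each case a sum of two terms has a density. Moreover, $\Theta$ is a smooth function of the sample mean whose derivative at the expectation is surjective. By a change of variables, $\sqrt m(\Theta-(1,c_0))$ converges in total variation to a nondegenerate Gaussian law in each model. The two limits are mutually absolutely continuous, and the claim follows.
\end{proof}

\section{Proof of Lemma \ref{stab}}\label{app:stab}
\begin{proof}
The assertions depend only on $(G,z)$ and are unchanged when $y$ is replaced by $-y$. By Lemma \ref{transfer} we may work in model \eqref{lin}. Before rescaling, the rows of $[\Psi,y]$ are i.i.d.\ Gaussian, and their covariance has eigenvalues in $[c,C]$. Apply \eqref{rip} to this matrix. After rescaling we obtain, w.h.p.,
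\begin{equation}\label{basic}
\bar\mu\le2,\qquad v^tGv\ge c\|v\|^2\ \text{ for }\|v\|_0\le2s,\qquad cm\le F(A)\le m\ \text{ for }|A|\le s .
\end{equation}

\emph{Part (a).} Since $\|\Psi x^\sharp\|\le m$, we have $\|x^\sharp\|_1\le C\sqrt{sm}\le n$. Since $n\ge2m$, w.h.p.\ $\|\Psi^tr\|^2\ge cn\|r\|^2$ for all $r\in\R^m$. Taking $r=y-\Psi x^\sharp$ gives $n\tau^2\ge\|d^\sharp\|^2\ge cn$.

For the upper bound, let $A^*=\mathrm{supp}(x^*)$, $x^o=x(A^*)$ and $d^o=d(A^*)$. Given $(y,\Psi_{A^*})$, each other column is Gaussian with mean in the span of $\Psi_{A^*}$ and covariance at most $I_m$. So $d^o_j$ is centered Gaussian with variance at most $1$, and w.h.p.\ $\|d^o\|_\infty\le2\sqrt L$. If $J=S^\sharp\setminus A^*$ is empty, then $S^\sharp=A^*$ and we are done. Otherwise put $v=x^\sharp-x^o$. As $F(x^\sharp)\le F(x^o)$,
\[
c\|v\|^2\le2\ip{d^o}v=2\ip{d^o_J}{v_J}\le4\sqrt{|J|L}\,\|v\|.
\]
Hence some $i\in J$ has $|x^\sharp_i|=|v_i|\le C\sqrt L$, and Lemma \ref{alge}(ii) gives $\tau\le C\sqrt L$. The same lemma gives a constant $c_1>0$ with $|x_i^\sharp|\ge\tau/5\ge c_1$ for all $i\in S^\sharp$.

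\emph{Isolation.} Let $Z$ be the projection of $\Psi$ onto $y^\perp$, and $\Phi(A)=mz_A^t(Z_A^tZ_A)^{-1}z_A$. By Lemma \ref{alge}(iii),
\begin{equation}\label{phi}
F(A)=\frac{m^2}{m+\Phi(A)},\qquad\frac{\partial\Phi(A)}{\partial z_i}=2\Big(1+\frac{\Phi(A)}m\Big)x_i(A).
\end{equation}
On the event \eqref{basic}, it follows that $\Phi(S^\sharp)-\Phi(A)\asymp F(A)-F(S^\sharp)$ for every support $A$.

Fix $i$, and condition on $y$, $Z_i$ and all other columns. Then $z_i$ is Gaussian with variance at least $c$. The function
\[
V_i(z_i)=\max_{A\ni i}\Phi(A)-\max_{A\not\ni i}\Phi(A)
\]
is convex, because the second maximum does not involve $z_i$. Call $i$ \emph{$h$-fragile} if $0\le V_i(z_i)\le h$, some subgradient of $V_i$ at $z_i$ has modulus at least $c_1$, and $z_i$ lies within $2\sqrt L$ conditional standard deviations of its conditional mean.

Consider the values of $z_i$ that are $h$-fragile with a subgradient at least $c_1$. By convexity they lie in an interval of length $h/c_1$. If $t$ is one of them, then $i\in S^\sharp$ whenever $z_i>t$. The hazard rate of the standard normal law at $a$ is at most $1+|a|$. So the conditional density of $z_i$ at $t$ is at most $C\sqrt L$ times the conditional probability that $i\in S^\sharp$. Negative subgradients are treated in the same way. Therefore
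\[
\mathbb P[i\text{ is $h$-fragile}]\le Ch\sqrt L\;\mathbb P[i\in S^\sharp].
\]
The number $\nu(h)$ of $h$-fragile indices thus has mean at most $Chs\sqrt L$. Apply Markov's inequality at $h_l=2^l/(sL^2)$ for $0\le l\le\lceil\log_2s\rceil$. With probability $1-\mathcal O(L^{-1/2})$ we have $\nu(h_l)<2^l$ for all these $l$. Since $\nu$ is nondecreasing and at most $s$, this gives
\begin{equation}\label{frag}
\nu(1/(sL^2))=0,\qquad\nu(h)\le2sL^2h\quad\text{for all }h>0 .
\end{equation}

\emph{Parts (b) and (c).} By part (a), \eqref{phi} and a union bound, w.h.p.\ every $i\in S^\sharp$ meets the last two conditions of fragility. Every other support omits some $i\in S^\sharp$, so (c) follows from \eqref{frag}. Part (b) is trivial for $\eps>1$. Suppose $\bar\mu\le\eps\le1$ and $|x_i^\sharp|\le\tau+2\eps$. Swapping $i$ with an index $j$ such that $|d_j^\sharp|=\tau$ increases $F$ by at most
\[
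(1+2\bar\mu)(\tau+2\eps)^2-\tau^2/(1+2\bar\mu)\le CL\eps .
\]
So $i$ is $CL\eps$-fragile, and \eqref{frag} gives (b).
\end{proof}

\section{Proof of Theorem \ref{th:alg}}\label{app:alg}
\begin{proof}
Assume that the algorithm does not stop in step 1, and work on the event of Lemma \ref{stab}. Suppose $\|w-w^\sharp\|_\infty\le\eps$ with $\eps\ge\bar\mu$, and let $A$ index the $s$ largest entries of $|w|$. If $i\in S^\sharp\setminus A$, then $|w_i|\le|w_j|$ for some $j\notin S^\sharp$, so $|x_i^\sharp|\le\tau+2\eps$. Writing $k=|S^\sharp\setminus A|\le s$, we get for large $n$
\begin{equation}\label{l1}
k\le C_1sL^3\eps\le B\eps,\qquad\|\mathcal H_s(w)-x^\sharp\|_1\le s\eps+k(2\tau+3\eps)\le B\eps .
\end{equation}

Put $v=(x^\sharp-\mathcal H_s(w))/(B\eps)$, so that $\|v\|_1\le1$. We claim that some $u\in\mathcal U$ satisfies $B\|E(v-u)\|_\infty\le1/4$. For $K=0$ this holds because $B\bar\mu\le1/4$. Otherwise let $u$ be the average of $K$ independent vectors, each equal to $\mathrm{sign}(v_j)e_j$ with probability $|v_j|$ and to $0$ with the remaining probability. By Hoeffding's inequality, the desired bound fails with probability at most $2n\exp(-K/(32B^2\bar\mu^2))\le1/2$. This proves the claim.

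For this $u$, the vector $w'=z-E(\mathcal H_s(w)+B\eps u)$ satisfies
\[
\|w'-w^\sharp\|_\infty=B\eps\|E(v-u)\|_\infty\le\eps/4 .
\]
Initially $\|z-w^\sharp\|_\infty\le\bar\mu\|x^\sharp\|_1\le\eps_0$. By induction, each $\mathcal W_t$ contains a vector within $\eps_t$ of $w^\sharp$. At $t=T$, \eqref{l1} gives $k\le\lfloor B\bar\mu\rfloor\le K$. Hence $S^\sharp$ is listed and returned.

Each round leaves a slack of $\eps_t/4\ge1/(4n)$, and Lemma \ref{stab}(c) separates the optimum from all other values of $F$. In view of \eqref{basic}, it is enough to compute all quantities to within $n^{-C}$, with $\bar\mu$ rounded upwards.

The list has at most $(2n+1)^{KT}(n^2+1)^K=\exp(\mathcal O(KL^2))$ entries, and w.h.p.\ $K\le Cs^2(\mu^2+L/m)L^9$. Exhaustive search costs $\poly(n)e^{sL}$, which is within the stated bound when $m<sL^2$ or $K\ge s$. Finally, if $s(\mu+m^{-1/2})L^5\le1$, then $m\ge sL^2$ and w.h.p.\ $K=0$.
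\end{proof}

\section{Proof of Theorem \ref{th:eth}}\label{app:eth}
\begin{proof}
Choose a rational $\omega>0$ with $32\Delta\omega\le1$, $64\Delta\omega<\eps_0$ and $1-\sqrt\omega\ge1/\chi$. Given an instance of \textsc{Gap-Cut}, let $s$ be the least integer with $N\le\min\{s/(4\Delta),s^2\mu^2\}$. Then $n=\poly(N)$ and $\min\{s,s^2\mu^2\}=\mathcal O(N)$.

\emph{The covariance.} Let $u$ be the power of two in $(s/8,s/4]$, and let $b=\lfloor s/(4N)\rfloor\ge s/(8N)$. Partition $[n]$ into a set $U$ of size $u$, a set $V=V_1\cup\dots\cup V_N$ with $|V_a|=b$, and the rest $O$. The graph has fewer than $u$ edges. Orient them, and assign to them distinct columns $h_e$ of the normalized $u\times u$ Hadamard matrix. Define $M\in\R^{U\times V}$ by its columns
\[
M_j=\sqrt{\frac{\omega}{2\Delta b}}\Big(\sum_{e\text{ enters }a}h_e-\sum_{e\text{ leaves }a}h_e\Big),\qquad j\in V_a .
\]
If $v\in\R^V$ has block sums $\bar v_a$, then
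\[
\|Mv\|^2=\frac\omega{2\Delta b}\sum_{\text{edges }aa'}(\bar v_a-\bar v_{a'})^2\le\omega\|v\|^2 .
\]
Also $\|M\|_\infty\le\sqrt{\omega\Delta/(2bu)}\le\sqrt N/s\le\mu$. Let $\Sigma$ agree with the identity except that $\Sigma_{UV}=\Sigma_{VU}^t=M$. Then $\|\Sigma-I\|\le\sqrt\omega$ and $\Sigma\in\mathcal C(\mu)$.

For $Q\subset V$ put $q_a=|Q\cap V_a|/b$ and $\cut(Q)=\sum_{aa'}(q_a-q_{a'})^2$, where the sum is over edges. A convex function on $[0,1]^N$ attains its maximum at a vertex, so
\begin{equation}\label{cut}
\|M\mathbf 1_Q\|^2=\frac{\omega b}{2\Delta}\cut(Q),\qquad\max_{Q\subset V}\cut(Q)=\mc .
\end{equation}

\emph{The signal.} Let $v_0^2=\mathbb Ey_1^2-c_0^2>0$ and $\tau=\sqrt{2\log(n/s)}$. Put $\theta=\lambda_0\mathbf 1_U+\tau\mathbf 1_V$, with $\lambda_0>0$ chosen so that $\|\theta\|_\Sigma=|c_0|\sqrt m/v_0$. Since $s\tau^2=o(m)$, this is possible and $\lambda_0\asymp\sqrt{m/s}\gg\tau$. Let $x^*=v_0\theta/(c_0\sqrt m)$, which has at most $s/2$ nonzero entries. Draw $(\Psi,y)$ from the model.

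For the analysis, multiply $y$ by $\sqrt m/v_0$ and put $\xi=\Psi^t(y-\Psi\theta)/m$. Then $F(\theta)=(1+o(1))m$ w.h.p., and
\begin{equation}\label{expand}
F(\theta+h)-F(\theta)=h^tGh-2\ip\xi h .
\end{equation}
By the choice of $c_0$, each $\xi_j$ has mean zero and bounded variance. Hence $\|\xi_{U\cup V}\|^2=o(s\tau)$ w.h.p.

Given $(y,\Psi_{U\cup V})$, the entries of $\xi_O$ are i.i.d.\ $\cN(0,F(\theta)/m)$. Consequently, w.h.p.\ and uniformly in $k\le s$,
\begin{equation}\label{top}
\text{the sum of the $k$ largest }\xi_j^2,\ j\in O,\text{ equals }k\tau^2+o(s\tau^2).
\end{equation}
Indeed, for standard normal variables $\zeta_j$ the sum is at most $k\tau^2+\sum_j(\zeta_j^2-\tau^2)_+$, and the last term has mean $\mathcal O(ne^{-\tau^2/2})=\mathcal O(s)$. In the other direction, for each fixed $a<1$, w.h.p.\ more than $s$ of the $|\zeta_j|$ exceed $a\tau$.

\emph{The objective.} For a support $A$ let
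\[
\ell(A)=\min\{h^t\Sigma h:\ h_O=0,\ h_j=-\theta_j\text{ for }j\notin A\}.
\]
In \eqref{expand}, use $h^tGh=(1+o(1))h^t\Sigma h$, which holds for all $2s$-sparse $h$ by \eqref{rip}, and
\[
2|\ip{\xi_{U\cup V}}{h_{U\cup V}}|\le\|h\|^2/\tau+\tau\|\xi_{U\cup V}\|^2 .
\]
The resulting upper and lower bounds can be minimized separately over $U\cup V$ and $O$. Uniformly over supports $A$, this gives
\begin{equation}\label{obj}
F(A)-F(\theta)=(1+o(1))\ell(A)-\|\xi_{A\cap O}\|^2+o(s\tau^2).
\end{equation}
We evaluate $\ell$ by the identity
\begin{equation}\label{schur}
h^t\Sigma h=\|h_U+Mh_V\|^2+h_V^t(I-M^tM)h_V\qquad(h_O=0).
\end{equation}

Let $s_0=s-|U|-|V|$, and let $Q^\circ$ maximize $\cut$. Let $A^\circ$ consist of $U$, $V\setminus Q^\circ$ and the $s_0+|Q^\circ|$ largest entries of $|\xi_O|$. Taking $h_V=-\tau\mathbf 1_{Q^\circ}$ and $h_U=-Mh_V$ shows that $\ell(A^\circ)\le\tau^2(|Q^\circ|-\|M\mathbf 1_{Q^\circ}\|^2)$. By \eqref{top} and \eqref{obj},
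\begin{equation}\label{up}
F(S^\sharp)-F(\theta)\le-\tau^2\big(s_0+\|M\mathbf 1_{Q^\circ}\|^2-o(s)\big).
\end{equation}

Now let $A$ satisfy \eqref{near}, so that $F(A)\le F(S^\sharp)+\omega^2s\tau^2$. Then $\ell(A)=\mathcal O(s\tau^2)$ by \eqref{obj}. As $\ell(A)\ge\lambda_0^2|U\setminus A|/\chi$, we get $|U\setminus A|=o(s)$. With $Q=V\setminus A$, it follows that $|A\cap O|=s_0+|Q|+o(s)$. Every $h$ admissible for $\ell(A)$ has $h_V=-\tau\mathbf 1_Q+v$, where $v$ vanishes on $Q$. By \eqref{schur},
\begin{align*}
h^t\Sigma h&\ge\tau^2(|Q|-\|M\mathbf 1_Q\|^2)-2\tau\omega\sqrt{|Q|}\,\|v\|+(1-\omega)\|v\|^2\\
&\ge\tau^2(|Q|-\|M\mathbf 1_Q\|^2-2\omega^2s).
\end{align*}
Hence $F(A)-F(\theta)\ge-\tau^2(s_0+\|M\mathbf 1_Q\|^2+2\omega^2s+o(s))$. Comparison with \eqref{up} gives $\|M\mathbf 1_Q\|^2\ge\|M\mathbf 1_{Q^\circ}\|^2-4\omega^2s$. By \eqref{cut},
\[
\cut(Q)\ge\mc-64\Delta\omega N>\mc-\eps_0N .
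\]

\emph{The reduction.} Run the supposed algorithm on $(\Psi,y,\Sigma,x^*)$, generating digits of the input as it asks for them, at polynomial overhead. Accept if its output $A$ satisfies $\cut(V\setminus A)>\lambda-\eps_0N$. By \eqref{cut}, a no-instance is never accepted. A yes-instance is accepted with probability at least $1/2-o(1)$. Taking $\eps<1$, as we may, two repetitions solve \textsc{Gap-Cut} in time $\exp(\mathcal O(N^{1-\eps}))$. This contradicts randomized ETH.
\end{proof}

\section{Proof of Proposition \ref{cert}}\label{app:cert}
\begin{proof}
Let $B=sL^4$ and $K=\lceil B^2L^2/m\rceil$. If $K\ge s$, search all supports. Otherwise, given a support $S$, put $x=x(S)$ and $\tau=\|d(S)\|_\infty$, and accept if:
\begin{enumerate}
\item[(i)] $\delta_{2K}\le K/(10B)$;
\item[(ii)] for each $K\le k\le s$, the $k$ smallest $x_i^2$, $i\in S$, sum to at least $k\tau^2(1+2k/B)$;
\item[(iii)] no support fewer than $K$ swaps from $S$ is better than $S$.
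\end{enumerate}
This takes time $n^{\mathcal O(K)}$.

Suppose that $S$ is accepted, and let $S'$ be $k\ge K$ swaps away. Put $J=S\triangle S'$ and $A=S\cap S'$. As in \cite{KZ}, cut these sets into blocks of size at most $K$. By (i),
\[
\|E_{JJ}\|\le0.3k/B,\qquad\|E_{AJ}\|^2\le0.06sk/B^2,\qquad\|E_{AA}\|\le1/2 .
\]
Minimizing over $v_A$ shows that $v^tGv\ge a\|v_J\|^2$ for every $v$ supported on $S\cup S'$, where $a=1-k/(2B)$. By Lemma \ref{alge}(i) and condition (ii),
\[
F(S')-F(S)\ge a\|x_{S\setminus S'}\|^2-k\tau^2/a\ge0 .
\]
Together with (iii), this shows that $S$ is optimal.

Now let $S=S^\sharp$ and $\|y\|=m$. Condition (iii) is automatic. By \eqref{rip}, w.h.p.\ (i) holds and $\bar\mu\le K/B$. Lemma \ref{stab} applies because $K<s$. With $\eps=k/(2C_1sL^3)\ge\bar\mu$, it shows that at most $k/2$ active entries have modulus at most $\tau+2\eps$. Every active entry satisfies $x_i^2\ge(1-4\bar\mu)\tau^2$ by Lemma \ref{alge}(ii). So the sum in (ii) is at least $k\tau^2(1-4\bar\mu+2\eps/\tau)$. Since $\eps/\tau\ge c\sqrt L\,k/B$, condition (ii) holds for large $n$.
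\end{proof}

\section{Proof of Theorem \ref{th:iid}}\label{app:iid}
Put $\kappa=s^2/m$ and $s'=s-1$. Note that $m^{-1/2}=\sqrt\kappa/s$ and $\log(n/s)\asymp L$. The columns $\Psi_2,\dots,\Psi_n$ are independent of $(y,\Psi_1)$.

\emph{Locating the undecided columns.} We use a stagewise greedy selection, as in \cite{DTDS}. Let $k_t=\lfloor2^{-t}s'\rfloor$, let $T$ be the last index with $k_T\ge\kappa L^{3.1}$, and put $k=k_T\asymp\kappa L^{3.1}$. Start from $S_0=\{1\}$. Given $S_t$, let
\[
r_t=y-\Psi x(S_t),\qquad z_t(j)=\ip{\Psi_j}{r_t}/\|r_t\|\quad(j\notin S_t).
\]
Obtain $S_{t+1}$ by adding the $k_t-k_{t+1}$ indices with the largest $|z_t(j)|$. Thus $|S_t|=s-k_t$.

Let $\mathcal V_t=\mathrm{span}(y,\Psi_{S_t})$, and let $\mathcal F_t$ be generated by $y$, $S_t$ and the projections of all columns onto $\mathcal V_t$. For a fixed set $S$, the event $S_t=S$ depends on the other columns only through their projections onto $\mathrm{span}(y,\Psi_S)$. Therefore, given $\mathcal F_t$, the projections $Z_j^{(t)}$ of the columns $j\notin S_t$ onto $\mathcal V_t^\perp$ are independent standard Gaussian vectors in that space.

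At the last stage, index the columns outside $S_T$ by their rank and change their signs, so that their scores are $z_1\ge z_2\ge\dots>0$. Write $Z_j=Z_j^{(T)}$ and $m'=\dim\mathcal V_T^\perp=(1-o(1))m$. By Lemma \ref{alge}(iii), every set $P$ of $k$ ranks satisfies
\begin{equation}\label{val}
F(S_T\cup P)=\frac{F(S_T)}{1+\Val(P)/m'},\qquad\Val(P)=m'z_P^t(Z_P^tZ_P)^{-1}z_P .
\end{equation}
Put $\Gamma=z_1^2+\dots+z_k^2$. The following three lemmas are proved in Appendix \ref{app:lem}.

\begin{lemma}\label{screen}
With high probability, $S_T\subset S^\sharp$, $z_j\asymp\sqrt L$ for $j\le s$, and
\begin{equation}\label{space}
z_i^2-z_j^2\asymp(j-i)/s\qquad\text{whenever }i\ge k/2\text{ and }i+L^3\le j\le s .
\end{equation}
\end{lemma}

\begin{lemma}\label{null}
With high probability, $\max_P\Val(P)\le\Gamma+CL^{5.65}\kappa^2/s$.
\end{lemma}

\emph{Planting.} Set
\[
\Lambda=\lfloor L/\log L\rfloor,\quad D=\lceil\kappa L^{2.8}\rceil,\quad R=\lceil\kappa L^{2.3}\rceil,\quad\rho=16^{-\Lambda},\quad N=16^\Lambda R .
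\]
The number $2^\Lambda$ is $s^{o(1)}$ and exceeds every fixed power of $L$. Let $J_0=\{k+1,\dots,k+D\}$, followed by consecutive blocks $J_h$ of $2^hR$ ranks, for $\Lambda<h\le2\Lambda$. The ranks in $J_h$ are at most $k+3\cdot2^hR\le s$. Let $J=\bigcup_{h>\Lambda}J_h$.

Take an instance of $\mathrm{PSV}(N,D,\rho)$, independent of $(\Psi,y)$, and index its coordinates by $J_0$. For $h>\Lambda$ and $j\in J_h$, let $a_j$ be the sum of $4^{2\Lambda-h}$ previously unused rows, divided by $2^{2\Lambda-h}$. At most $N$ rows are used. Let $Z_{J_0}=OH$ be the polar decomposition, so that $O^tO=I_D$ and $H$ is positive definite. Replace
\begin{equation}\label{embed}
Z_j\quad\text{by}\quad Oa_j+(I-OO^t)Z_j,\qquad j\in J .
\end{equation}
Keep $y$ and all projections onto $\mathcal V_T$, and restore the original labels and signs. Under the null hypothesis, the new pair $(\Psi,y)$ has exactly the law of the model, and it has the same $S_T$ and the same scores. Formula \eqref{val} remains valid under both hypotheses.

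\begin{lemma}\label{plant}
Under the alternative, w.h.p.\ the new matrix satisfies \eqref{promise}, and some $P$ has $\Val(P)\ge\Gamma+c\Lambda L^{4.7}\kappa^2/s$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:iid}]
Sample $(\Psi,y)$, carry out \eqref{embed}, and run the solver for time $\mathcal T$. Answer ``null'' if and only if it returns a support $A$ with
\[
F(A)\ge\frac{F(S_T)}{1+(\Gamma+L^{5.68}\kappa^2/s)/m'} .
\]
Under the null hypothesis, w.h.p.\ the solver returns $S^\sharp$, which satisfies this inequality by Lemmas \ref{screen} and \ref{null}. Under the alternative, w.h.p.\ any support it returns is optimal, because \eqref{promise} holds. That support violates the inequality, by Lemma \ref{plant} and $\Lambda L^{4.7}\gg L^{5.68}$.
\end{proof}

\section{Proof of Lemmas \ref{screen}--\ref{plant}}\label{app:lem}
\subsection{Proof of Lemma \ref{screen}}
\begin{proof}
We use the original column labels until the last paragraph.

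\emph{Scores.} The vector $r_T$ and the differences $r_t-r_{t+1}$ are mutually orthogonal and almost surely nonzero. So we may apply Gram--Schmidt to $r_0,\dots,r_T$ and obtain $q_0,\dots,q_T$. For $j\ge2$ put $\xi_j(t)=\ip{\Psi_j}{q_t}$ if $j\notin S_t$, and let $\xi_j(t)$ be a fresh $\cN(0,1)$ variable otherwise.

Reveal $y,\Psi_{S_0},\xi(0),\Psi_{S_1},\xi(1),\dots$ in this order. Just before $\xi(t)$ is revealed, $S_t$ and $q_t$ are known, and the columns outside $S_t$ have been examined only along $q_0,\dots,q_{t-1}$. Hence $\xi_2,\dots,\xi_n$ are i.i.d.\ $\cN(0,I_{T+1})$. As $T=\mathcal O(L)$, w.h.p.\ $\max_j\|\xi_j\|\le C\sqrt L$. Let $b_t$ be the coordinate vector of $r_t/\|r_t\|$ in the basis $(q_l)$. Then $z_t(j)=\ip{b_t}{\xi_j}$ for $j\notin S_t$.

For a unit vector $b$, let $v_l(b)$ be the $l$th largest of the numbers $|\ip b{\xi_j}|$. With high probability, for all $b$,
\begin{equation}\label{order}
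v_l(b)\asymp\sqrt L,\qquad v_l(b)-v_{l'}(b)\asymp\frac{l'-l}{s\sqrt L}\qquad(l\ge s/3,\ \ l+L^3\le l'\le3s).
\end{equation}
To see this, consider the interval of levels at which the expected number of exceedances is between $s/4$ and $4s$. These levels are of order $\sqrt L$, and the expected number of points per unit length is of order $s\sqrt L$. Cut the interval into cells of length of order $L^2/s$. For fixed $b$, Chernoff's bound shows that, with probability $1-\exp(-cL^{5/2})$, every cell has $\asymp L^{5/2}$ points and the order statistics in \eqref{order} lie in the interval. Take a union bound over an $n^{-2}$-net of the sphere, of size $\exp(\mathcal O(L^2))$, and use that each $v_l$ is $C\sqrt L$-Lipschitz.

\emph{Adding columns.} Put $\vartheta_t=\sqrt{k_tL/m}$ and $\eps_t=k_t/(s\sqrt L)$. Since $k_t\ge\kappa L^{3.1}$,
\begin{equation}\label{small}
\vartheta_t\sqrt L=o(\eps_t),\qquad sL/m\le\vartheta_t .
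\end{equation}
Let $P$ be disjoint from $S_t$ with $|P|\le k_t$, and let $M=G_{PP}-G_{PS_t}G_{S_tS_t}^{-1}G_{S_tP}$. By \eqref{rip}, $\|M-I\|\le\delta_{k_t}+2\delta_s^2\le C\vartheta_t$. The fit $x=x(S_t\cup P)$ has $mx_P/\|r_t\|=M^{-1}z_t(P)$, where $z_t(P)=(z_t(j))_{j\in P}$ has norm at most $C\sqrt{k_tL}$. If $r$ is the residual of this fit, it follows that
\begin{equation}\label{add}
\|r-r_t\|\le C\vartheta_t\|r_t\|,\qquad\big\|mx_P/\|r_t\|-z_t(P)\big\|\le C\vartheta_t\sqrt{k_tL}.
\end{equation}
In particular $\|b_{t+1}-b_t\|\le C\vartheta_t$. So every $\ip{b_t}{\xi_j}$ changes by $o(\eps_t)$ between stages $t$ and $t+1$.

\emph{Ranks.} Define the $t$-rank of $j\ge2$ as the rank of $|\ip{b_t}{\xi_j}|$ in decreasing order. We claim that every element of $S_t\setminus\{1\}$ has $t$-rank at most $s'-0.9k_t$. This is vacuous for $t=0$. If it holds for $t$, then $S_{t+1}\setminus\{1\}$ is exactly the set of indices with $t$-rank at most $s'-k_{t+1}$. The scores move by $o(\eps_t)$, so \eqref{order} gives the claim for $t+1$.

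\emph{Inclusion in the optimum.} By \eqref{rip} and a Gaussian tail bound, w.h.p.\ every support that omits $1$ explains only a fraction $\mathcal O(sL/m)$ of $\|y\|^2$. Column $1$ alone explains a constant fraction. So $S_0\subset S^\sharp$.

For $i\notin S_t$, let $r^{t,i}$ be the residual of the best support that contains $S_t$ and omits $i$. Given $\mathcal F_t$, it is independent of $Z_i^{(t)}$. The vector $r^{t,i}-r_t$ is orthogonal to $\Psi_{S_t}$, and the part of $\Psi_i$ orthogonal to $\Psi_{S_t}$ is $z_t(i)r_t/\|r_t\|+Z_i^{(t)}$. By a union bound, \eqref{small} and \eqref{add}, w.h.p.\ for all $t$ and $i\notin S_t$,
\begin{equation}\label{loo}
|\ip{\Psi_i}{r^{t,i}-r_t}|\le C\sqrt L\,\|r^{t,i}-r_t\|=o(\eps_t)\|r_t\| .
\end{equation}

Suppose that $S_t\subset S^\sharp$ but some $i\in S_{t+1}$ is not in $S^\sharp$. Then $r^{t,i}$ is the residual of $S^\sharp$, and \eqref{loo} gives
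\[
m|d_i^\sharp|/\|r_t\|\ge v_{s'-k_{t+1}}(b_t)-o(\eps_t).
\]
Let $l=\lfloor k_t/4\rfloor$. At least $l$ elements of $S^\sharp\setminus\{1\}$ have $t$-rank above $s'-l$, and none of them is in $S_t$. By \eqref{add} with $P=S^\sharp\setminus S_t$, one of them, say $j$, satisfies
\[
m|x_j^\sharp|/\|r_t\|\le v_{s'-l}(b_t)+o(\eps_t).
\]
By \eqref{order}, the two order statistics differ by at least $c\eps_t$. Since $\bar\mu\sqrt L=o(\eps_t)$, this contradicts Lemma \ref{alge}(ii). By induction, $S_T\subset S^\sharp$.

Finally, the claim on ranks shows that for $j\ge k/2$ the $j$th largest score outside $S_T$ is $z_j=v_{s'-k+j}(b_T)$. The remaining assertions follow from \eqref{order} and $\max_j\|\xi_j\|\le C\sqrt L$.
\end{proof}

\subsection{Proof of Lemma \ref{null}}
\begin{proof}
For a set $P$ of $k$ ranks put $X(P)=\sum_{j\in P}\min\{j,s\}/k$, which lies in $[k/2,s]$. Then
\[
\sum_Pe^{-X(P)}\le\prod_j\big(1+e^{-\min\{j,s\}/k}\big)\le\exp(k+ne^{-s/k})\le e^{k+1}.
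\]
Condition on $\mathcal F_T$, and apply the singular value bound to $Z_P$ with $t^2=2X(P)+4k$. By a union bound, w.h.p.\ the least singular value of every $Z_P$ is at least $\sqrt{m'}-C\sqrt{X(P)}$. Hence
\[
\Val(P)\le\|z_P\|^2+CkL\sqrt{X(P)/m}.
\]
We always have $\|z_P\|^2\le\Gamma$, and by \eqref{space},
\[
\Gamma-\|z_P\|^2\ge\sum_{j\in P,\ j>2k}(z_k^2-z_j^2)\ge ck\,(X(P)-2k)/s .
\]
If $X(P)>4k$, then $X(P)\gg\kappa L^2$, so this loss exceeds $CkL\sqrt{X(P)/m}$ and $\Val(P)\le\Gamma$. Otherwise $\Val(P)\le\Gamma+CkL\sqrt{k/m}\le\Gamma+CL^{5.65}\kappa^2/s$.
\end{proof}

\subsection{Proof of Lemma \ref{plant}}
\begin{proof}
Condition on $\mathcal F_T$, and assume the estimates of Lemma \ref{screen} for the scores. All further estimates hold w.h.p. For $j\in J_h$ with $h>\Lambda$, the component of $a_j$ along $u$ is
\[
f_j=(2^h\Omega_j+\zeta_j)/\sqrt2 .
\]
Here $\zeta_j\sim\cN(0,1)$, and $\Omega_j$ is a sum of $4^{2\Lambda-h}$ copies of $\Omega$. In particular $\mathbb P[\Omega_j=-1]\asymp4^{-h}$.

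Replacing each $f_j$ by a fresh standard normal variable $\zeta_j'$ produces a null instance. So the matrix obtained from \eqref{embed} can be written as
\begin{equation}\label{couple}
Z=Z^\circ+Ou\,\varphi^t,\qquad\varphi_j=f_j-\zeta_j'\ \ (j\in J),\qquad\varphi_j=0\ \ (j\notin J).
\end{equation}
The matrix $Z^\circ$ is standard Gaussian and independent of $u$ and of all $\Omega_j$. The matrix $O$ is a function of $Z^\circ_{J_0}=Z_{J_0}$.

\emph{The planted support.} Let $P_+=\{j\in J_0:u_j>0\}$ and $P_-=\{j\in J:\Omega_j=-1\}$. Since $4^{-\Lambda}R=s^{2-\gamma-o(1)}$, Chernoff's bound gives $|P_-\cap J_h|\asymp2^{-h}R$ for all $h>\Lambda$. In particular $|P_+|+|P_-|\le2D\le k/2$. Put
\[
P=\{1,\dots,k-|P_+|-|P_-|\}\cup P_+\cup P_- .
\]
By \eqref{space},
\begin{equation}\label{cost}
\Gamma-\|z_P\|^2\le C\Big(\frac{D^2}s+\sum_{h=\Lambda+1}^{2\Lambda}2^{-h}R\cdot\frac{2^hR}s\Big)\le CL^{5.6}\kappa^2/s .
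\end{equation}

By \eqref{couple}, $Z_Pz_P=Y-\Upsilon Ou$, where $Y=Z_P^\circ z_P$ and $\Upsilon=-\sum_{j\in P_-}z_j\varphi_j$. Each block contributes $\asymp\sqrt LR$ to $\Upsilon$ through the terms $2^h\Omega_j$. The remainder is Gaussian with variance $\mathcal O(LR)$. Thus
\[
\Upsilon\asymp\Lambda R\sqrt L .
\]
Since $P$ is independent of $Z^\circ$, the ratio $\|Y\|^2/\|z_P\|^2$ is chi-squared with $m'$ degrees of freedom. Therefore
\[
\|Y\|^2/m'\le\|z_P\|^2+kL^2/\sqrt m=\|z_P\|^2+o(\kappa^2/s).
\]
Next, $\|H-\sqrt{m'}I\|\le C\sqrt D$ and $\sum_{j\in P_+}u_j\ge c\sqrt D$. So the columns in $P_+$ contribute at least $c\sqrt{mLD}-CD\sqrt L$ to $\ip Y{Ou}$. Given $Z_{J_0}$, $u$ and $P$, the other columns contribute a centered Gaussian variable with variance $\mathcal O(kL)$. Hence
\[
\ip Y{Ou}\ge c\sqrt{mLD}\gg\Upsilon .
\]
Finally, $\Val(P)=\max_v\{2\ip{z_P}v-\|Z_Pv\|^2/m'\}$. Taking $v=z_P$ gives
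\begin{align*}
\Val(P)&\ge2\|z_P\|^2-\frac{\|Y\|^2}{m'}+\frac{2\Upsilon\ip Y{Ou}-\Upsilon^2}{m'}\\
&\ge\|z_P\|^2-o(\kappa^2/s)+c\Lambda RL\sqrt{D/m}.
\end{align*}
The last term is of order $\Lambda L^{4.7}\kappa^2/s$, which dominates \eqref{cost}.

\emph{The condition \eqref{promise}.} By \eqref{couple}, up to labels and signs, $\Psi=\Psi^\circ+Ou\,\varphi^t$, where $\Psi^\circ$ is a null matrix and so satisfies \eqref{rip}. We have $\|\varphi\|_\infty\le C16^\Lambda=s^{o(1)}$, and hence $\|\varphi\|^2\le\kappa s^{o(1)}=o(s)$. The singular values of every column submatrix of $\Psi^\circ/\sqrt m$ therefore change by $o(\sqrt{s/m})$. This gives the bound on $\delta_{2s}$.

The entries of $(\Psi^\circ)^tOu$ vanish on $S_T$, equal those of $Hu$ on $J_0$, and are standard normal elsewhere. Since $\|u\|_\infty\le C\sqrt{L/D}$, they are at most $C(\sqrt{mL/D}+\sqrt D)\le s^{-c}\sqrt m$. So each entry of $G$ changes by at most
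\[
\big(2s^{-c}\sqrt m\,\|\varphi\|_\infty+\|\varphi\|_\infty^2\big)/m=o(m^{-1/2}).
\]
This gives the bound on $\|E\|_\infty$.
\end{proof}

\end{document}
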